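\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\N}{\mathcal{N}}

\title{A short derivation of the asymptotics of the Pareto index estimator under truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Beirlant, Fraga Alves, Gomes and Meerschaert (2014) gave expansions, in three truncation regimes, for a trimmed estimator of the index of a truncated Pareto-type distribution. We obtain all three from one exact identity. The stochastic term is a mean of conditionally independent truncated exponential variables, and the bias is read off from a chord of the log-quantile function. Two of the original hypotheses are not needed, and two misprints are corrected. In the regime of heaviest truncation the original statement turns out to be false without a further assumption. We determine exactly when it follows from the original hypotheses, and prove it in the whole regime under a smoothness condition.
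\end{abstract}

\section{Introduction}

Heavy-tailed positive data are commonly described by a Pareto-type distribution,
\[
1-F(x)=x^{-\alpha}\ell_F(x),\qquad \alpha>0,
\]
with $\ell_F$ slowly varying at infinity. When the data are confined to an interval $(\tau,T)$, one uses the truncated version
\begin{equation}\label{model}
1-F_T(x)=C_T\,(1-F(x))-D_T,\qquad \tau<x<T,
\end{equation}
where $C_T=1/(F(T)-F(\tau))$ and $D_T=C_T(1-F(T))$. Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of an i.i.d.\ sample from $F_T$. For $1\le r<k<n$ put
\[
H_{r,k,n}=\frac1{k-r+1}\sum_{j=r}^k\log\frac{X_{n-j+1,n}}{X_{n-k,n}},\qquad
R_{r,k,n}=\frac{X_{n-k,n}}{X_{n-r+1,n}},
\]
and let $\hat\alpha=\hat\alpha_{r,k,n}$ be the positive solution of
\begin{equation}\label{HR}
H_{r,k,n}=\frac1{\hat\alpha}+\frac{R_{r,k,n}^{\hat\alpha}\log R_{r,k,n}}{1-R_{r,k,n}^{\hat\alpha}}.
\end{equation}
For $r=1$ this modification of the Hill (1975) estimator is due to Aban {\it et al.} (2006). Trimming was proposed by Nuyts (2010).

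The main result of Beirlant {\it et al.} (2014), their Theorem 1, expands $1/\hat\alpha-1/\alpha$ as $T\to\infty$, according to whether $k/(nD_T)$ tends to zero, to a positive constant or to infinity. Their proof expands $H_{r,k,n}$ and $\log R_{r,k,n}$ separately in terms of a Wiener process, each in two regimes. It then establishes consistency and combines the expansions by a bivariate Taylor formula, in which the leading terms cancel when $k/(nD_T)\to0$. Beirlant {\it et al.} (2016) state the last two cases for $r=1$; their proofs are in a supplement that we have not consulted. Beirlant {\it et al.} (2017) treat a related generalized Pareto estimator, again starting from a Wiener approximation of the order statistics.

Here we do not expand $H_{r,k,n}$ and $R_{r,k,n}$. We solve \eqref{HR} around a random value of $1/\hat\alpha$, the slope of the chord of the log-quantile function between $X_{n-k,n}$ and $X_{n-r+1,n}$. At that value the equation is centred exactly, apart from the gap between the function and its chord and one boundary term. Existence, consistency and linearization then take a single step, which is the same in all three regimes.

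The other ingredients are classical. Equation \eqref{HR} is the likelihood equation of a truncated exponential law, studied by Deemer and Votaw (1955), and its monotonicity is also used by Aban {\it et al.} (2006). Removing truncation parameters by conditioning on extreme observations is standard for truncated exponential families; see Bar-Lev (1984) and Akahira (2017). Splitting a Hill-type statistic into an exact Pareto part and a remainder is the method of de Haan and Ferreira (2006, Section 3.2) and, with trimming, of Bhattacharya {\it et al.} (2017). The use of the chord is the step that we have not seen elsewhere.

Section 2 gives the representation of the estimator. Section 3 states the theorem and lists its differences from the original. Section 4 shows that the original statement for $k/(nD_T)\to0$ needs a repair. The proofs are in the appendices.

\section{The estimating equation on the exponential scale}

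As in Beirlant {\it et al.} (2014), $F$ is continuous, $Q$ is its quantile function, $\ell=\ell_F^{-1/\alpha}$, and the de Bruijn conjugate $\ell^*$ of $\ell$ is taken in the version for which
\[
Q(1-x^{-\alpha})=x\,\ell^*(x),\qquad x>1 .
\]
Write $\xi=1/\alpha$ and $m=k-r$, and note that $T\ell(T)=(C_T/D_T)^\xi$.

By \eqref{model} we may take $X_{n-j+1,n}=Q(1-(D_T+U_{j,n})/C_T)$, where $U_{1,n}\le\dots\le U_{n,n}$ are uniform order statistics. Put
\[
Y=\Big(\frac{C_T}{D_T+U_{k+1,n}}\Big)^{\xi},\qquad
E_j=\log\frac{D_T+U_{k+1,n}}{D_T+U_{j,n}},\qquad L=E_r .
\]
Then
\begin{equation}\label{logX}
\log\frac{X_{n-j+1,n}}{X_{n-k,n}}=\xi E_j+g(E_j),\qquad
g(s)=\log\frac{\ell^*(Ye^{\xi s})}{\ell^*(Y)} .
\end{equation}
By the Markov property of order statistics (David and Nagaraja, 2003, Chapter 2), the ratios
\[
V_{i,m}=\frac{U_{r+i,n}-U_{r,n}}{U_{k+1,n}-U_{r,n}},\qquad i=1,\dots,m,
\]
are the order statistics of i.i.d.\ uniform variables $V_1,\dots,V_m$ that are independent of $(U_{r,n},U_{k+1,n})$, and hence of $L$. Moreover
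\[
E_{r+i}=q_L(V_{i,m}),\qquad q_z(v)=-\log\big(e^{-z}+(1-e^{-z})v\big).
\]
The variable $q_z(V_1)$ is standard exponential truncated at $z$. Its mean and variance are
\[
M(z)=1-\frac{z}{e^z-1},\qquad \delta(z)=1-\frac{z^2e^z}{(e^z-1)^2},
\]
and these satisfy
\begin{equation}\label{Md}
M(z)-zM'(z)=\delta(z),\qquad \delta(z)\sim z^2/12\ \ (z\to0).
\end{equation}
Values at $z=\infty$ are limits, so that $M(\infty)=\delta(\infty)=1$ and $M'(\infty)=0$.

Now split $g$ into its chord over $[0,L]$ and a remainder:
\[
g(s)=as+d(s),\qquad a=g(L)/L .
\]
Let $\bar E$ and $\bar d$ be the averages of $E_j$ and $d(E_j)$ over $j=r,\dots,k$. From \eqref{logX} we have, exactly,
\begin{equation}\label{exact}
-\log R_{r,k,n}=(\xi+a)L,\qquad H_{r,k,n}=(\xi+a)\bar E+\bar d .
\end{equation}

\begin{prop}\label{p1}
Let
\[
\Delta=\frac{(\xi+a)(\bar E-M(L))+\bar d}{\delta(L)} .
\]
If $a\to_p0$ and $\Delta\to_p0$, then \eqref{HR} has a unique positive solution with probability tending to one, and
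\[
1/\hat\alpha-1/\alpha=a+\Delta\,(1+o_p(1)).
\]
\end{prop}

\noindent Nothing is assumed here about $L$, which may tend to $0$ or to $\infty$.

\section{Asymptotic distribution of the estimator}

We use the second order condition
\begin{equation}\label{SO}
\lim_{x\to\infty}\frac1{b^*(x)}\log\frac{\ell^*(tx)}{\ell^*(x)}=h_{\rho^*}(t)=\frac{t^{\rho^*}-1}{\rho^*},\qquad t>0,
\end{equation}
where $\rho^*<0$ and $b^*$ has constant sign and is regularly varying with index $\rho^*$. Two standard facts will be needed.

First, since $\rho^*<0$, the convergence in \eqref{SO} is uniform in $t\ge1$ (de Haan and Ferreira, 2006, Theorem B.2.18). Likewise $b^*(tx)/b^*(x)\to t^{\rho^*}$ locally uniformly in $t>0$.

Second, the $U_{j,n}$ can be written as ratios of partial sums of exponential variables. If $k\to\infty$ and $k/n\to0$, Donsker's theorem and the Skorokhod construction therefore provide standard Wiener processes $W=W_n$ with
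\begin{equation}\label{W}
\max_{1\le j\le k+1}\Big|\frac{nU_{j,n}-j}{\sqrt k}-W\Big(\frac jk\Big)\Big|\to_p0 .
\end{equation}
This is the process in Beirlant {\it et al.} (2014). We need it only to express the normal limit in their terms.

When $k/(nD_T)\to0$ we assume one of two further conditions. The first concerns the sequences only:
\begin{equation}\label{small}
nD_T\,b^*(T\ell(T))=O(\sqrt k).
\end{equation}
The second concerns $F$ only. It asks that $\varphi(y)=\log\ell^*(e^y)$ be twice differentiable for large $y$, with
\begin{equation}\label{smooth}
\varphi'(y)\sim b^*(e^y),\qquad \varphi''(y)\sim\rho^*b^*(e^y)\qquad(y\to\infty).
\end{equation}

\begin{thm}\label{t1}
Assume \eqref{SO}, and let $n,k,T\to\infty$ with $k/n\to0$ and $r/k\to\lambda\in[0,1)$. In each of the following cases $\hat\alpha$ exists and is unique with probability tending to one.
\begin{enumerate}[(a)]
\item If $k/(nD_T)\to0$, $nD_T/k^{3/2}\to0$, and \eqref{small} or \eqref{smooth} holds, then
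\[
\frac1{\hat\alpha}-\frac1\alpha=\Big(\frac{nD_T}{k^{3/2}}\frac{12\,\N^{(1)}_\lambda}{\alpha(1-\lambda)^2}
+b^*(T\ell(T))\Big(\frac1\alpha-\frac{\rho^*}{\alpha^2}\Big)\Big)(1+o_p(1)),
\]
where
\[
\N^{(1)}_\lambda=\frac{W(1)+W(\lambda)}2-\frac1{1-\lambda}\int_\lambda^1W(u)\,du\ \sim\ \N\Big(0,\frac{1-\lambda}{12}\Big).
\]
\item If $k/(nD_T)\to\kappa\in(0,\infty)$, then
\[
\frac1{\hat\alpha}-\frac1\alpha=\Big(\frac{\sigma^2_{\kappa,\lambda}}{\alpha\sqrt k}\N_{\kappa,\lambda}
+b^*(T\ell(T))\frac{A_{\kappa,\lambda}-B_{\kappa,\lambda}c_{\kappa,\lambda}}{\delta_{\kappa,\lambda}}\Big)(1+o_p(1)),
\]
where, with $L_0=\log\frac{1+\kappa}{1+\kappa\lambda}$,
\begin{align*}
\N_{\kappa,\lambda}&=-\int_\lambda^1W(u)\,d\log(1+\kappa u)+W(1)\Big(1-\frac{(1+\kappa\lambda)L_0}{\kappa(1-\lambda)}\Big)\\
&\qquad-W(\lambda)\Big(1-\frac{(1+\kappa)L_0}{\kappa(1-\lambda)}\Big)\ \sim\ \N(0,\sigma^{-2}_{\kappa,\lambda}),\\
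\delta_{\kappa,\lambda}&=1-\frac{(1+\kappa\lambda)(1+\kappa)}{(1-\lambda)^2\kappa^2}L_0^2,\qquad
\sigma^2_{\kappa,\lambda}=\frac1{(1-\lambda)\delta_{\kappa,\lambda}},\\
A_{\kappa,\lambda}&=\frac1{1-\lambda}\int_\lambda^1h_{\rho^*}([1+\kappa u]^{-1/\alpha})\,du-h_{\rho^*}([1+\kappa]^{-1/\alpha}),\\
B_{\kappa,\lambda}&=h_{\rho^*}([1+\kappa]^{-1/\alpha})-h_{\rho^*}([1+\kappa\lambda]^{-1/\alpha}),\\
c_{\kappa,\lambda}&=\frac{1+\kappa\lambda}{(1-\lambda)\kappa}-\frac{(1+\kappa\lambda)(1+\kappa)}{(1-\lambda)^2\kappa^2}L_0 .
\end{align*}
\item If $k/(nD_T)\to\infty$, then
\[
\frac1{\hat\alpha}-\frac1\alpha=\Big(\frac{\sigma^2(\lambda)}{\alpha\sqrt k}\N^{(2)}_\lambda+b^*((C_Tn/k)^{1/\alpha})\beta(\lambda)\Big)(1+o_p(1)),
\]
where, with $\delta_\lambda=1-\lambda\log^2\lambda/(1-\lambda)^2$ and $\sigma^2(\lambda)=1/((1-\lambda)\delta_\lambda)$,
\begin{align*}
\N^{(2)}_\lambda&=-\int_\lambda^1\frac{W(u)}u\,du+W(1)\Big(1+\frac{\lambda\log\lambda}{1-\lambda}\Big)\\
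&\qquad-W(\lambda)\Big(1+\frac{\log\lambda}{1-\lambda}\Big)\ \sim\ \N(0,\sigma^{-2}(\lambda)),\\
\delta_\lambda\beta(\lambda)&=\frac{1-\lambda^{1-\rho^*/\alpha}}{\rho^*(1-\rho^*/\alpha)(1-\lambda)}-\frac1{\rho^*}
+\frac{\lambda\,h_{\rho^*}(\lambda^{-1/\alpha})}{1-\lambda}\Big(1+\frac{\log\lambda}{1-\lambda}\Big).
\end{align*}
At $\lambda=0$ these are read as limits: $\sigma^2(0)=1$, $\beta(0)=1/(\alpha-\rho^*)$, and the term in $W(\lambda)$ vanishes.
\end{enumerate}
\end{thm}

\noindent{\bf Remark 1.} Beirlant {\it et al.} (2014) also assume $r/(k+1)-\lambda=O(1/k)$ and, in (c), $D_T=o((n/k)^{-1+\rho^*/\alpha})$. Neither is needed. They state (a) without \eqref{small} or \eqref{smooth}, and in that form it is false, by Theorem \ref{t2} below.

\medskip\noindent{\bf Remark 2.} We have corrected two misprints in (c), both without effect at $\lambda=0$. In the original $\N^{(2)}_\lambda$, the terms in $W(1)$ and $W(\lambda)$ carry an extra factor $1/(1-\lambda)$, which does not agree with the variance stated there. The original $\beta(\lambda)$ has $h_{\rho^*}(1/\lambda)$ in place of $h_{\rho^*}(\lambda^{-1/\alpha})$, although the latter appears in Proposition 3(b) of that paper.

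\medskip\noindent{\bf Remark 3.} The two parts of the bias in (a) have a geometric meaning. The term $1/\alpha$ comes from the slope $a$ of the chord, and $-\rho^*/\alpha^2$ comes from the mean gap $\bar d$, that is, from the curvature of $g$.

\section{An example and a counterexample}

The Burr distribution $1-F(x)=(1+x^{-\rho\alpha})^{1/\rho}$, $\rho<0$, has $\varphi(y)=-\log(1-e^{\rho^*y})/\rho^*$ with $\rho^*=\alpha\rho$. It satisfies \eqref{SO} and \eqref{smooth} with $b^*(x)=x^{\rho^*}$. For this model, therefore, (a) holds for all the sequences allowed in the original statement.

In general the logarithms of the data used in case (a) fill an interval whose length tends to zero, and \eqref{SO} does not control curvature on such intervals. The next result shows that \eqref{small} describes exactly the range in which \eqref{SO} suffices.

\begin{thm}\label{t2}
Suppose that all assumptions of Theorem \ref{t1}(a) other than \eqref{small} and \eqref{smooth} hold, and that \eqref{small} fails. Then there is a model \eqref{model} with continuous $F$, satisfying \eqref{SO} with the same $\alpha$, $\rho^*$ and $b^*$ and having the same sequences $C_T$ and $D_T$, for which the expansion in (a) is false.
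\end{thm}

\noindent Such sequences exist. Take $1-F(x)=1/(1+x)$, $T=n^{1/6}$, $k=\lfloor n^{3/4}\rfloor$ and $r=1$. Then $k/(nD_T)$, $nD_T/k^{3/2}$ and $nD_Tb^*(T\ell(T))/\sqrt k$ are of orders $n^{-1/12}$, $n^{-7/24}$ and $n^{7/24}$.

\section{Conclusion}

Solving the estimating equation around a chord slope reduces the study of $\hat\alpha_{r,k,n}$ to a sample mean and an interpolation error. In particular:
\begin{itemize}
\item The three regimes share one normalization, $\alpha\sqrt{(k-r)\delta(L)}$.
\item Truncation causes no leading-order bias of its own, so no rate condition on $D_T$ is needed when $k/(nD_T)\to\infty$.
\item When $k/(nD_T)\to0$, the second order condition alone suffices precisely under \eqref{small}.
\end{itemize}
We have not re-examined the results of Beirlant {\it et al.} (2014) on extreme quantiles.

\section*{Appendix 1. Derivation of Proposition \ref{p1}}

Put $p=\xi+a$, which is almost surely positive by \eqref{exact}, and write the unknown as $1/\hat\alpha=p(1+w)$ with $w>-1$. By \eqref{exact}, the right side of \eqref{HR} equals $p(1+w)M(L/(1+w))$. By \eqref{Md}, its derivative in $w$ is $p\,\delta(L/(1+w))$. Subtracting $pM(L)$ from both sides and dividing by $p\,\delta(L)$ turns \eqref{HR} into
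\begin{equation}\label{key}
\int_0^w\frac{\delta(L/(1+t))}{\delta(L)}\,dt=\frac\Delta p .
\end{equation}
The integrand is positive, so there is at most one solution.

The function $\delta$ is positive and continuous, is equivalent to $z^2/12$ at $0$, and tends to $1$ at $\infty$. Hence for each $\varepsilon\in(0,1)$ there is $\eta\in(0,1)$ such that the integrand lies in $[1-\varepsilon,1+\varepsilon]$ for $|t|\le\eta$ and all $L>0$. With probability tending to one, $|\Delta/p|<(1-\varepsilon)\eta$. On that event \eqref{key} has a solution in $[-\eta,\eta]$, and $pw$ lies between $\Delta/(1+\varepsilon)$ and $\Delta/(1-\varepsilon)$. Since $1/\hat\alpha-1/\alpha=a+pw$, the result follows. \qed

\section*{Appendix 2. Proof of Theorem \ref{t1}}

Put $\kappa_n=k/(nD_T)$. Since $nU_{r,n}/k\to_p\lambda$ and $nU_{k+1,n}/k\to_p1$, the definitions of $L$ and $Y$ give $L\to_pL_0\in[0,\infty]$ and $Y\to_p\infty$. More precisely,
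\begin{equation}\label{cases}
\begin{array}{lll}
\text{(a)}& L_0=0,\quad L/\kappa_n\to_p1-\lambda,\quad & Y/(T\ell(T))\to_p1,\\[3pt]
\text{(b)}& L_0=\log\frac{1+\kappa}{1+\kappa\lambda}, & Y/(T\ell(T))\to_p(1+\kappa)^{-\xi},\\[3pt]
\text{(c)}& L_0=-\log\lambda, & Y/(C_Tn/k)^\xi\to_p1 .
\end{array}
\end{equation}
We treat first the sample mean in $\Delta$ and then the chord. Let
\[
f_z=\frac{q_z-M(z)}{\sqrt{\delta(z)}}\quad(0<z\le\infty),\qquad f_0(v)=\sqrt{12}\,\Big(\frac12-v\Big),
\]
and introduce the standard Wiener process
\[
B(v)=\frac{W(\lambda+(1-\lambda)v)-W(\lambda)}{\sqrt{1-\lambda}} .
\]

\begin{prop}\label{p2}
In all three cases,
\[
\sqrt{m/\delta(L)}\,\big(\bar E-M(L)\big)=Z+o_p(1),\qquad Z=-\int_0^1f_{L_0}\,dB\sim\N(0,1).
\]
\end{prop}

\begin{proof}
Write $S(f)=m^{-1/2}\sum_{i=1}^mf(V_i)$. The left side equals
\[
\frac m{m+1}\big(S(f_L)+m^{-1/2}f_L(0)\big).
\]
The term in $f_L(0)$ is negligible, because $0\le f_L(0)\le L/\sqrt{\delta(L)}=O(1+L)$ and $L\le\log(U_{k+1,n}/U_{1,n})=O_p(\log k)$.

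Each $f_z$ has mean $0$ and norm $1$ in $\mathcal L^2(0,1)$, and $z\mapsto f_z(v)$ is continuous on $[0,\infty]$ for $0<v<1$. Pointwise convergence with equal norms implies convergence in $\mathcal L^2$. As the $V_i$ are independent of $L$,
\[
\mathbb E\big[(S(f_L)-S(f_{L_0}))^2\mid L\big]=\|f_L-f_{L_0}\|^2\to_p0 .
\]
So the left side is $S(f_{L_0})+o_p(1)$, which is asymptotically standard normal by the ordinary central limit theorem.

To express the limit through $W$, we show that $S(f)=-\int_0^1f\,dB+o_p(1)$ for every $f\in\mathcal L^2$ with mean $0$. Both $S(f)$ and $\int f\,dB$ are linear in $f$ with second moment $\|f\|^2$, so by density we may take $f$ to be a polynomial. By \eqref{W}, uniformly in $i\le m+1$,
\[
n(U_{r+i,n}-U_{r,n})=i+\sqrt m\,\big(B(i/m)+o_p(1)\big).
\]
Dividing by the case $i=m+1$ gives
\[
\sqrt m\,(V_{i,m}-i/m)=B(i/m)-(i/m)B(1)+o_p(1).
\]
Since $\sum_if(i/m)=O(1)$, Taylor's formula and an integration by parts yield
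\[
S(f)=\int_0^1f'(v)\big(B(v)-vB(1)\big)dv+o_p(1)=-\int_0^1f\,dB+o_p(1).\qedhere
\]
\end{proof}

Let $\psi(s)=h_{\rho^*}(e^{\xi s})$. On $[0,\infty)$ this function is bounded, increasing and strictly concave, with $\psi(0)=0$. The uniformity in \eqref{SO} means that
\begin{equation}\label{gpsi}
\sup_{s\ge0}\,|g(s)/b^*(Y)-\psi(s)|\to_p0 .
\end{equation}

\begin{prop}\label{p3}\quad
\begin{enumerate}[(i)]
\item If $L_0=0$ and $g''=\theta_n(1+o_p(1))$ uniformly on $[0,L]$ for some constants $\theta_n$, then $\bar d/\delta(L)=-\theta_n(1+o_p(1))$.
\item If $0<L_0\le\infty$, then $a$ and $\bar d$ are $O_p(|b^*(Y)|)$, and
\[
\frac{a+\bar d/\delta(L)}{b^*(Y)}\to_pK=\frac1{\delta(L_0)}\Big(\int_0^1\psi(q_{L_0}(v))\,dv-M'(L_0)\psi(L_0)\Big)>0 .
\]
\end{enumerate}
\end{prop}

\begin{proof}
(i) The error of linear interpolation is $d(s)=-\frac12s(L-s)g''(s^*)$ for some $s^*\in[0,L]$. As $z\to0$, $q_z(v)/z\to1-v$ uniformly in $v$. By the law of large numbers, the average of $E_j(L-E_j)/L^2$ thus tends in probability to $\int_0^1v(1-v)\,dv=1/6$. Hence $\bar d=-\theta_n(L^2/12)(1+o_p(1))$, and \eqref{Md} gives the claim.

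(ii) Since $\psi$ is bounded, Chebyshev's inequality given $L$ and bounded convergence show that the average of the $\psi(E_j)$ tends in probability to $\int_0^1\psi(q_{L_0}(v))\,dv$. Also $\bar E\to_pM(L_0)$ by Proposition \ref{p2}. So \eqref{gpsi} gives
\[
\frac a{b^*(Y)}\to_p\frac{\psi(L_0)}{L_0},\qquad
\frac{\bar d}{b^*(Y)}\to_p\int_0^1\psi(q_{L_0}(v))\,dv-M(L_0)\frac{\psi(L_0)}{L_0}.
\]
The first limit is nonnegative. The second is positive, because $\psi(s)>s\psi(L_0)/L_0$ for $0<s<L_0$. The formula for $K$ follows from \eqref{Md}.
\end{proof}

\noindent{\bf Proof of Theorem \ref{t1}.} In all cases $m\delta(L)\to_p\infty$; in (a) this is the assumption $\kappa_n\sqrt k\to\infty$. Propositions \ref{p1} and \ref{p2} therefore give
\begin{equation}\label{master}
\frac1{\hat\alpha}-\frac1\alpha=\frac{Z+o_p(1)}{\alpha\sqrt{m\delta(L)}}+a+\frac{\bar d}{\delta(L)}(1+o_p(1)),
\end{equation}
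provided that $a$ and $\bar d/\delta(L)$ tend to $0$ in probability. The evaluations below show that they do.

\medskip\noindent{\it Case (a).} Integration by parts gives $Z=\sqrt{12/(1-\lambda)}\,\N^{(1)}_\lambda$, while $m\delta(L)=\frac1{12}(1-\lambda)^3k\kappa_n^2(1+o_p(1))$. This is the stated stochastic term. Put $b_n=b^*(T\ell(T))$.

Under \eqref{smooth}, $g'=\xi b_n(1+o_p(1))$ and $g''=\rho^*\xi^2b_n(1+o_p(1))$ uniformly on $[0,L]$. The mean value theorem and Proposition \ref{p3}(i) give the stated bias:
\[
a=\xi b_n(1+o_p(1)),\qquad \bar d/\delta(L)=-\rho^*\xi^2b_n(1+o_p(1)).
\]
Under \eqref{small} we have $b_n=O(\kappa_n/\sqrt k)$, and \eqref{gpsi} gives $\sup_{[0,L]}|g|=o_p(|b_n|)$. Then $a$, $\bar d/\delta(L)$ and $b_n$ are all $o_p(|b_n|/\kappa_n^2)=o_p(1/(\kappa_n\sqrt k))$. So both the actual and the stated bias are negligible next to the stochastic term.

\medskip\noindent{\it Cases (b) and (c).} By Proposition \ref{p3}(ii) the bias is $b^*(Y)K(1+o_p(1))$, and it remains to identify the constants. With $u=\lambda+(1-\lambda)v$ we have $q_{L_0}(v)=G(u)$, where $G(u)=\log\frac{1+\kappa}{1+\kappa u}$ in (b) and $G(u)=-\log u$ in (c). Integration by parts gives
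\[
\sqrt{(1-\lambda)\delta(L_0)}\;Z=\int_\lambda^1W\,dG+M(L_0)W(1)-(M(L_0)-L_0)W(\lambda).
\]
The last term is absent if $L_0=\infty$, because $W(u)\log u\to0$ as $u\to0$. On inserting $L_0$ from \eqref{cases}, the right side becomes $\N_{\kappa,\lambda}$ or $\N^{(2)}_\lambda$, and $\delta(L_0)$ becomes $\delta_{\kappa,\lambda}$ or $\delta_\lambda$. This gives the stochastic terms and their variances.

In (b) we have $b^*(Y)/b^*(T\ell(T))\to_p(1+\kappa)^{-\rho^*\xi}$, $M'(L_0)=-c_{\kappa,\lambda}$, and
\[
(1+\kappa)^{-\rho^*\xi}\,\psi(G(u))=h_{\rho^*}([1+\kappa u]^{-\xi})-h_{\rho^*}([1+\kappa]^{-\xi}).
\]
The right side has average $A_{\kappa,\lambda}$ over $[\lambda,1]$, and it equals $-B_{\kappa,\lambda}$ at $u=\lambda$, where $G=L_0$. This gives the stated bias. In (c) we have $b^*(Y)/b^*((C_Tn/k)^\xi)\to_p1$ and
\[
\psi(G(u))=\frac{u^{-\rho^*\xi}-1}{\rho^*},\qquad
-M'(L_0)=\frac\lambda{1-\lambda}\Big(1+\frac{\log\lambda}{1-\lambda}\Big),
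\]
so that $K=\beta(\lambda)$.

\medskip\noindent{\it Form of the remainder.} In each case we have shown that
\[
1/\hat\alpha-1/\alpha=s_nZ+t_n+o_p(s_n+|t_n|),
\]
where $s_nZ$ and $t_n$ are the two stated terms, with $s_n>0$ and $t_n$ nonrandom. Every subsequence has a further subsequence along which $(s_nZ+t_n)/(s_n+|t_n|)$ converges in law to some $sZ+t$ with $s+|t|=1$. This limit is almost surely nonzero. Hence the remainder is $(s_nZ+t_n)\,o_p(1)$. \qed

\section*{Appendix 3. Proof of Theorem \ref{t2}}

Put $y_n=\xi\log(C_T/D_T)$, $b_n=b^*(e^{y_n})$ and $w_n=|b_n|+1/(\kappa_n\sqrt k)$. Then $w_n\to0$, and the expansion in (a) would imply $1/\hat\alpha-1/\alpha=O_p(w_n)$. Since \eqref{small} fails, $w_n\kappa_n^2=o(|b_n|)$ along a subsequence. Along it, choose positive $\varepsilon_n\to0$ with
\[
w_n=o(\varepsilon_n),\qquad \varepsilon_n\kappa_n^2=o(|b_n|).
\]
Replacing $b^*$ by an asymptotically equivalent function, we may assume it continuous. By Karamata's theorem,
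\[
\varphi_0(y)=\rho^*\int_y^\infty\!\!\int_u^\infty b^*(e^t)\,dt\,du
\]
satisfies \eqref{smooth}, and hence \eqref{SO} by integration. Let $\chi$ be smooth with compact support and $\chi(t)=t^2/2$ on $[-2\xi,0]$. Set
\[
\varphi(y)=\varphi_0(y)+\sum_n\varepsilon_n\kappa_n^2\,\chi\Big(\frac{y-y_n}{\kappa_n}\Big),
\]
summing over the subsequence, thinned so that the supports are disjoint. The sum is $o(|b^*(e^y)|)$, so $\ell^*(x)=e^{\varphi(\log x)}$ still satisfies \eqref{SO}.

Also $\varphi'(y)\to0$. After making $\varphi$ constant to the left of a sufficiently large point, the formula $Q(1-e^{-\alpha y})=e^{y+\varphi(y)}$ defines a continuous, strictly increasing quantile function of Pareto type. Choose the new $\tau$ and $T$ so that $F(\tau)$ and $F(T)$ keep their values. Then $C_T$, $D_T$ and $T\ell(T)$ are unchanged.

In this model $g(s)=\varphi(\log Y+\xi s)-\varphi(\log Y)$. With probability tending to one, $\log Y+\xi s\in[y_n-2\xi\kappa_n,\,y_n]$ for all $s\in[0,L]$. On that event, along the subsequence and uniformly on $[0,L]$,
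\[
g'=O(|b_n|+\varepsilon_n\kappa_n)=o(\varepsilon_n),\qquad g''=\xi^2\varepsilon_n(1+o(1)).
\]
Proposition \ref{p3}(i) and \eqref{master} now give $1/\hat\alpha-1/\alpha=-\xi^2\varepsilon_n(1+o_p(1))$, which is not $O_p(w_n)$. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aban, I.B., Meerschaert, M.M. and Panorska, A.K. (2006). Parameter estimation for the truncated Pareto distribution. {\it J. Amer. Statist. Assoc.} 101, 270--277.
\item Akahira, M. (2017). {\it Statistical Estimation for Truncated Exponential Families}. Springer.
\item Bar-Lev, S.K. (1984). Large sample properties of the MLE and MCLE for the natural parameter of a truncated exponential family. {\it Ann. Inst. Statist. Math.} 36, 217--222.
\item Beirlant, J., Fraga Alves, M.I., Gomes, M.I. and Meerschaert, M.M. (2014). Extreme value statistics for truncated Pareto-type distributions. arXiv:1410.4097.
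\item Beirlant, J., Fraga Alves, M.I. and Gomes, M.I. (2016). Tail fitting for truncated and non-truncated Pareto-type distributions. {\it Extremes} 19, 429--462. Cited from arXiv:1505.05189.
\item Beirlant, J., Fraga Alves, M.I. and Reynkens, T. (2017). Fitting tails affected by truncation. {\it Electron. J. Statist.} 11. arXiv:1606.02090.
\item Bhattacharya, S., Kallitsis, M. and Stoev, S. (2017). Trimming the Hill estimator: robustness, optimality and adaptivity. arXiv:1705.03088.
\item David, H.A. and Nagaraja, H.N. (2003). {\it Order Statistics}, 3rd ed. Wiley.
\item Deemer, W.L. and Votaw, D.F. (1955). Estimation of parameters of truncated or censored exponential distributions. {\it Ann. Math. Statist.} 26, 498--504.
\item de Haan, L. and Ferreira, A. (2006). {\it Extreme Value Theory: An Introduction}. Springer.
\item Hill, B.M. (1975). A simple general approach to inference about the tail of a distribution. {\it Ann. Statist.} 3, 1163--1174.
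\item Nuyts, J. (2010). Inference about the tail of a distribution: improvement on the Hill estimator. {\it Int. J. Math. Math. Sci.}, Article 924013.
\end{list}
}

\end{document}
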